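# Root-T estimation of an ergodic diffusion observed through an unknown filter and noise: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional diffusion with parameter $\theta$ is convolved with an unknown filter, corrupted by noise, and sampled $N$ times with step $\delta$. The filter is any signed measure with exponential tails and positive gain. The noise is the sum of a short-memory Gaussian process of unknown covariance and of i.i.d. errors with finite variance. We consider smooth, uniformly elliptic, mean-reverting models which contain no Ornstein–Uhlenbeck process and are identifiable modulo affine maps. A minimum contrast estimator is shown to be consistent when $\delta\to0$ and $T=N\delta\to\infty$. When $N\delta^3$ is also bounded, we determine exactly at which parameter values the local minimax rate is $T^{-1/2}$, and the estimator attains this rate. At all other values, no estimator does better than $T^{-1/4}$. Apart from location and scale there is one obstruction. It occurs when the diffusion coefficient is constant, and it is the change of variable $x\mapsto x+\epsilon Lb(x)$, where $b$ is the drift and $L$ the generator.

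**Keywords:** blind deconvolution, contrast function, diffusion process, minimax rate, noisy observations, polyspectra.

## 1. Introduction

Let $(X_t)_{t\in\mathbb R}$ be the stationary solution of
$$dX_t=b(X_t,\theta)\,dt+\sigma(X_t,\theta)\,dW_t. \tag{1.1}$$
Estimation of $\theta$ from a high frequency sample of $X$ is well understood (see *e.g.* Kessler (1997)). Much is also known about indirect observations. Local averages of $X$ are treated in Ditlevsen and Sørensen (2004) and Gloter (2006). Additive errors are treated in Gloter and Jacod (2001) on a fixed time interval. In the ergodic case, Favetto (2010) obtains consistent contrast estimators from local means of the noisy sample, and Nakakita and Uchida (2019a) study the limit laws of related estimators.

These works take the response of the measuring device as known. The neuronal recording in Section 6.3 of Favetto (2010) suggests that this matters. The squared diffusion coefficient is estimated there at $1.94$, $1.78$ and $1.10$ from blocks of size $23$, $14$ and $7$, and at $0.14$ from the raw data. Independent errors would make the last estimate the largest. A low-pass filter in the recording chain would make it the smallest. We therefore study the observations
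$$Y_i=(K*X)_{i\delta}+G_{i\delta}+\varepsilon_i,\qquad (K*X)_t=\int X_{t-s}\,K(ds),\qquad i=1,\dots,N. \tag{1.2}$$
The filter $K$, the mean and covariance function of the Gaussian process $G$, and the law of the errors $\varepsilon_i$ are all unknown, with no parametric form.

The closest earlier work is Nakakita and Uchida (2019b), who observed a similar effect in EEG data. They prove consistency for a uniform kernel of unknown width $O(\delta)$, without noise. Nonparametric blind deconvolution by polyspectra is classical for an i.i.d. input (Lii and Rosenblatt (1982)). For a coloured input of unknown law, Petropulu and Nikias (1993) use two channels. Gassiat et al. (2022) use the dependence of a signal to remove an unknown additive noise, without a filter. We know of no published rate of estimation for (1.1)–(1.2).

Our main result decides when the rate $T^{-1/2}$, $T=N\delta$, survives in this model. The assumptions, given in Section 2, ask for smooth, elliptic, mean-reverting coefficients, identifiability modulo affine maps, and no Ornstein–Uhlenbeck process in the model. Call $\theta_0$ *singular* if some tangent vector of the model at $\theta_0$ is the effect of a change of variable $x\mapsto x+\epsilon u(x)$, where

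- $u\in\operatorname{span}\{1,x\}$ if $\sigma(\cdot,\theta_0)$ is not constant;
- $u\in\operatorname{span}\{1,x,Lb\}$ if $\sigma(\cdot,\theta_0)$ is constant.

Near a nonsingular point, a minimum contrast estimator has risk $O(T^{-1/2}+\delta)$, uniformly over bounded classes of filters and noises (Theorem 5.1). The order $T^{-1/2}$ cannot be improved. Near a singular point, every estimator has maximal risk at least $cT^{-1/4}$ (Theorem 5.2).

The proof starts from the cumulants of order at least three, which are not affected by $G$. When two frequencies of a polyspectrum tend to infinity in opposite directions, they are replaced in the limit by an *unfiltered* nonlinear function of $X_t$. This is a one-dimensional form of the operator product expansion of Wilson (1969). The unfiltered function is then used to calibrate the filter. The exceptional function $Lb$ comes from integration by parts on path space, known in physics as the Schwinger–Dyson equation. It is analogous to the redundant perturbations of Wegner (1974).

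Section 2 lists the assumptions. Section 3 describes the polyspectra at high frequency, and Section 4 states the identifiability and stability results. The estimator and the rates are in Section 5, followed by examples in Section 6 and remarks in Section 7. All proofs are in Section 8, with standard tools collected in the Appendix.

## 2. Assumptions and Notations

The parameter set $\Theta$ is a compact subset of an open set $O\subset\mathbb R^d$. We write $a=\sigma^2$ and $Lu=\frac12au''+bu'$.

**(A1)** The functions $a,b$ are $C^\infty$ on $\mathbb R\times O$, $\sigma>0$ and $\inf a>0$. The functions $a$, $\partial_xb$ and $b(0,\cdot)$ are bounded, and so is each of their partial derivatives.

**(A2)** There is $c>0$ such that $\operatorname{sign}(x)\,b(x,\theta)\le-c$ for $|x|\ge1/c$ and $\theta\in O$.

**(A3)** No $X^\theta$, $\theta\in\Theta$, is an Ornstein–Uhlenbeck process ($a$ constant and $b$ affine). If $\theta,\theta'\in\Theta$ and $X^{\theta'}$ has the law of $\alpha X^\theta+\gamma$ with $\alpha>0$, then $\theta=\theta'$.

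The second part of (A3) reflects the unknown gain and offset of the device. Fix $M\ge2$. A *channel* is a triple $(K,G,\varepsilon)$ with the following properties.

**(B1)** $K$ is a signed measure on $\mathbb R$ with $\int e^{|s|/M}|K|(ds)\le M$ and $K(\mathbb R)\ge1/M$.

**(B2)** $G$ is stationary Gaussian, with $|\mathbb EG_0|\le M$ and $|\operatorname{Cov}(G_0,G_s)|\le M/(1+s^2)$. The $\varepsilon_i$ are i.i.d. and centred, with variance at most $M$. The processes $X,G,\varepsilon$ are independent.

The set $\mathcal K$ of filters satisfying (B1) is compact for weak convergence. The transfer function $\widehat K(\omega)=\int e^{-i\omega s}K(ds)$ is analytic near the real axis. The model of additive errors corresponds to a Dirac mass $K$ and $G=0$.

For a direction $v\in\mathbb R^d$, a dot denotes $v\cdot\partial_\theta$. At a given $\theta_0$, set $\mathcal H=\operatorname{span}\{1,x\}$ if $a$ is not constant, and $\mathcal H=\operatorname{span}\{1,x,Lb\}$ if it is.

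**Definition 2.1.** The direction $v$ is *hidden* at $\theta_0$ if, for some $u\in\mathcal H$,
$$\dot a=2au'-a'u,\qquad \dot b=Lu-b'u. \tag{2.1}$$
The point $\theta_0$ is *singular* if some $v\ne0$ is hidden, and *regular* otherwise.

By Itô's formula, the right-hand sides of (2.1) are the first-order changes of the coefficients under $x\mapsto x+\epsilon u(x)$.

We use the Lamperti transform $Z_t=\int_0^{X_t}dx/\sigma(x)$ and write
$$X_t=\chi(Z_t),\qquad dZ_t=\beta(Z_t)\,dt+dW_t,\qquad V=\tfrac12(\beta^2+\beta').$$
The invariant densities of $X$ and $Z$ are $\nu$ and $\pi$. Let $\mathcal P$ be the space of smooth functions whose derivatives of all orders have polynomial growth. It contains $\chi,\beta,V,\log\pi$ and their $\theta$-derivatives, with bounds uniform in $\theta$.

Differentiating $a(\chi)=\chi'^2$ and $b(\chi)=\beta\chi'+\frac12\chi''$ gives
$$\dot a(\chi)+a'(\chi)\dot\chi=2\chi'\dot\chi',\qquad \dot b(\chi)+b'(\chi)\dot\chi=\dot\beta\chi'+\beta\dot\chi'+\tfrac12\dot\chi''. \tag{2.2}$$
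When $\sigma$ is constant, $\chi(z)=\sigma z$ and $(Lb)(\chi)=\sigma V'$.

Constants $c,C$ may change from line to line. The symbol $C_n$ denotes a constant bounded by $(Cn)^{Cn}$.

## 3. High frequency properties of the polyspectra

In this section we assume (A1)–(A2). A *letter* $f[\omega]$ is a function $f\in\mathcal P$ together with a frequency $\omega$. A *word* is a finite list of letters. On the hyperplane $\Pi_n=\{\omega_1+\dots+\omega_n=0\}$, the polyspectrum (Brillinger (1965)) of the word $w=(f_1[\omega_1],\dots,f_n[\omega_n])$ is
$$S(w)=\int_{\mathbb R^{n-1}}\operatorname{cum}\big(f_1(Z_{t_1}),\dots,f_n(Z_{t_n})\big)\,e^{-i\sum\omega_jt_j}\,dt_1\cdots dt_{n-1},\qquad t_n=0. \tag{3.1}$$
For $n=1$ this is $\mathbb Ef_1(Z_0)$.

The function $S(w)$ is symmetric in the letters. It is analytic by Lemma A.1, and real and even by reversibility. For $n\ge2$ it vanishes at infinity. We write $S_n$ when all $n$ letters are $\chi$, and $z$ for the identity function.

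**Lemma 3.1.** *If the letters of $w$ depend smoothly on $\theta$ in $\mathcal P$, then $S(w)$ is smooth in $(\omega,\theta)$ and*
$$\dot S(w)=\sum_jS(\dots,\dot f_j[\omega_j],\dots)-S(w,\dot V[0]). \tag{3.2}$$
*If $w$ is a nonempty word with frequencies adding up to $-\omega$, then*
$$\omega^2S(z[\omega],w)+S(V'[\omega],w)=\sum_jS(\dots,f_j'[\omega_j+\omega],\dots). \tag{3.3}$$
*In each sum, only the $j$-th letter of $w$ is changed.*

**Proposition 3.1.** *Let $w=(f_1[\omega_1],\dots,f_m[\omega_m])$, $\xi=-\sum\omega_j$ and $f,h\in\mathcal P$. As $\lambda\to+\infty$,*
$$\lambda^2S(f[\lambda+\xi],h[-\lambda],w)\to S(f'h'[\xi],w)\qquad(m\ge0), \tag{3.4}$$
$$\lambda^4S(z[\lambda+\xi],z[-\lambda],w)\to-S(V''[\xi],w)+\sum_jS(\dots,f_j''[\omega_j+\xi],\dots)\qquad(m\ge1). \tag{3.5}$$

Define
$$(\ell,A)=\begin{cases}(2,\ \chi'^2)&\text{if $\sigma$ is not constant},\\ (4,\ -\sigma^2V'')&\text{if $\sigma$ is constant},\end{cases}\qquad B=A'\chi'.$$
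Both $A$ and $B$ have at most linear growth. For a nonempty word $w$, Proposition 3.1 gives
$$\lambda^\ell S(\chi[\lambda+\xi],\chi[-\lambda],w)\to S(A[\xi],w)+\text{contact terms}. \tag{3.6}$$
The *contact terms* come from the sum in (3.5). They appear only if $\ell=4$, and only for the non-affine letters of $w$. Since $\xi=-\sum\omega_j$, the contact term of the $j$-th letter does not depend on $\omega_j$.

**Proposition 3.2.**

1. *If $f\in\mathcal P$ and $S(f,\chi,\dots,\chi)\equiv0$ for every number $m\ge1$ of letters $\chi$, then $f$ is constant.*
2. *If $X$ is not an Ornstein–Uhlenbeck process, then $A$ is not constant. Moreover there is $m\ge1$ such that, for every $\xi$ outside a discrete set, $S(A[\xi],\chi[\omega_1],\dots,\chi[\omega_m])$ does not vanish identically on $\{\sum\omega_j=-\xi\}$.*
3. *Under the same assumption, for every $\omega_*\in\mathbb R$ there is $n\ge3$ such that $S_n$ does not vanish identically on $\{\omega_1=\omega_*\}$.*

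## 4. Identifiability and stability results

The first result involves no parametrization.

**Theorem 4.1.** *Let $X$ and $\tilde X$ be stationary diffusions satisfying (A1)–(A2), with $X$ not an Ornstein–Uhlenbeck process. Let $K,\tilde K\in\mathcal K$. Suppose that $K*X$ and $\tilde K*\tilde X$ have the same joint cumulants of all orders $n\ge3$. Then $\tilde X$ has the law of $\alpha X+\gamma$ for some $\alpha>0$ and $\gamma\in\mathbb R$, and $K$ is a translate of $\alpha\tilde K$.*

A rate requires the infinitesimal version of this statement, which has one more exception.

**Theorem 4.2.** *Assume (A1)–(A2), and that $X^{\theta_0}$ is not an Ornstein–Uhlenbeck process. Suppose that, for a direction $v$ and a real, even, analytic function $\varphi$ on $\mathbb R$,*
$$\dot S_n(\omega)=\big(\varphi(\omega_1)+\dots+\varphi(\omega_n)\big)S_n(\omega)\qquad\text{for all }n\ge3,\ \omega\in\Pi_n. \tag{4.1}$$
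*Then $v$ is hidden at $\theta_0$.*

For $t\in\mathbb R^{n-1}$, let $c_n(t;\theta,K)$ be the joint cumulant of $K*X^\theta$ at the times $t_1,\dots,t_{n-1},0$. Its Fourier transform is $S_n(\omega;\theta)\prod_j\widehat K(\omega_j)$. With $\varrho(t)=\prod_j(1+t_j^2)^{-1}$, set
$$D(\theta,K;\theta',K')=\sum_{n\ge3}e^{-n^2}\int\varrho(t)\,\big(1\wedge|c_n(t;\theta,K)-c_n(t;\theta',K')|\big)\,dt.$$

**Theorem 4.3.** *Assume (A1)–(A3). The function $D$ is continuous on $(\Theta\times\mathcal K)^2$ and vanishes only if $\theta=\theta'$. If $\theta_0$ is regular, there are a neighbourhood $\mathcal V$ of $\theta_0$ in $\Theta$ and a constant $C$ such that*
$$|\theta-\theta'|\le C\,D(\theta,K;\theta',K')\qquad\text{for all }\theta\in\mathcal V,\ \theta'\in\Theta,\ K,K'\in\mathcal K.$$

## 5. Estimation by contrast minimization

Throughout this section $\delta\le1$ and $T=N\delta\ge4$.

### 5.1. Construction of the contrast

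Let $\mathcal L_n$ be the set of $k\in\mathbb Z^{n-1}$ such that $|k_j|\le N/4$ and $k_1,\dots,k_{n-1},k_n=0$ are pairwise distinct. Distinct lags remove the errors $\varepsilon_i$ from all expectations.

For $J\subset\{1,\dots,n\}$, let $\hat m_J(k)$ be the average of $\prod_{j\in J}Y_{i+k_j}$ over $N/4<i\le3N/4$. The empirical cumulant is
$$\hat c_n(k)=\sum_{P}(-1)^{|P|-1}(|P|-1)!\prod_{J\in P}\hat m_J(k),$$
where $P$ runs over the partitions of $\{1,\dots,n\}$. The contrast is the finite sum
$$\mathcal E_N(\theta,K)=\sum_{n\ge3}e^{-n^2}\delta^{n-1}\sum_{k\in\mathcal L_n}\varrho(\delta k)\,\big(1\wedge|\hat c_n(k)-c_n(\delta k;\theta,K)|\big). \tag{5.1}$$
Let $(\hat\theta_N,K_N)$ be a measurable minimizer of this continuous function on the compact set $\Theta\times\mathcal K$.

**Theorem 5.1.** *Assume (A1)–(A3).*

1. *If $\delta\to0$ and $T\to\infty$, then $\hat\theta_N$ is consistent, uniformly over $\theta\in\Theta$ and over the channels satisfying (B1)–(B2).*
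2. *If $\theta_0$ is regular, there are a neighbourhood $\mathcal V$ of $\theta_0$ in $\Theta$ and a constant $C$, independent of $N$ and $\delta$, such that*
$$\sup_{\theta\in\mathcal V}\ \sup_{\rm channels}\ \mathbb E|\hat\theta_N-\theta|\le C\,(T^{-1/2}+\delta).$$

### 5.2. Lower bounds

Let $R_N(\mathcal V)=\inf_{\tilde\theta}\sup_{\theta\in\mathcal V}\sup_{\rm channels}\mathbb E|\tilde\theta-\theta|$, where the infimum is over all estimators based on (1.2).

**Theorem 5.2.** *Assume (A1)–(A2). Let $\theta_0$ be interior to $\Theta$, and let $\mathcal V\subset\Theta$ be a neighbourhood of $\theta_0$. There is $c>0$, independent of $N$ and $\delta$, such that $R_N(\mathcal V)\ge cT^{-1/2}$. If $\theta_0$ is singular, then $R_N(\mathcal V)\ge cT^{-1/4}$.*

Since $\delta=O(T^{-1/2})$ exactly when $N\delta^3$ is bounded, the two theorems give the announced criterion.

**Corollary 5.1.** *Assume (A1)–(A3), and let $\theta_0$ be interior to $\Theta$. Let $T\to\infty$ with $N\delta^3$ bounded. Then $R_N(\mathcal V)=O(T^{-1/2})$ for some neighbourhood $\mathcal V$ of $\theta_0$ if and only if $\theta_0$ is regular. In that case $\hat\theta_N$ is rate optimal.*

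## 6. Examples

### 6.1. The Ornstein–Uhlenbeck process

The filter with transfer function $(\kappa+i\omega)/(\kappa'+i\omega)$ turns an Ornstein–Uhlenbeck process with relaxation rate $\kappa$ into one with rate $\kappa'$. So the relaxation rate is not identifiable, which explains the first part of (A3). In particular, the time constant of the model fitted to the neuronal data in Favetto (2010) cannot be separated from an unknown response of the device.

### 6.2. A regular model

Consider
$$dX_t=-\kappa\tanh(X_t)\,dt+\sigma\,dW_t,$$
with $(\kappa,\sigma)$ in a compact subset of $(0,\infty)^2$. Assumptions (A1)–(A3) hold.

In (2.1), $\dot a$ is constant, so $u=\gamma+\alpha x$. The second equation then makes $(\gamma+\alpha x)\cosh^{-2}x$ a multiple of $\tanh x$. This forces $u=0$ and $v=0$. Every point is therefore regular, and by compactness both parameters are estimated with risk $O(T^{-1/2}+\delta)$, uniformly on $\Theta$.

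### 6.3. An identifiable singular model

Let $dZ_t=-\tanh(Z_t)\,dt+dW_t$ and
$$X^\theta_t=Z_t+\theta\,\frac{\tanh Z_t}{\cosh^2Z_t},\qquad|\theta|\le\tfrac12.$$
These diffusions satisfy (A1)–(A2). They are centred and not Gaussian, with $a(\pm\infty,\theta)=1$ and $a(0,\theta)=(1+\theta)^2$. Hence (A3) holds and $\hat\theta_N$ is consistent.

At $\theta=0$ we have $a=1$ and $Lb=2\tanh x/\cosh^2x$, so this point is singular. No estimator has maximal risk $o(T^{-1/4})$ near it, although $\theta$ changes the diffusion coefficient to first order.

## 7. Concluding remarks

For the models considered here, the parametric rate does not require knowledge of the filter or of the noise, except at the points described by (2.1).

Several questions remain. We do not prove that $T^{-1/4}$ is attained at singular points, nor that the term $\delta$ in Theorem 5.1 is necessary. We give no limit law and no efficiency bound. The contrast (5.1) is designed for the proof, and its numerical minimization is not studied. Finally, (A1) excludes the Cox–Ingersoll–Ross process.

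## 8. Proofs

The following remark removes contact terms.

**Lemma 8.1.** *Let $F:\mathbb R^r\to\mathbb C$ vanish at infinity. If $F$ is a sum of functions each of which is independent of at least one coordinate, then $F=0$.*

**Proof.** Let $\tau_j$ translate the $j$-th coordinate by $s$. Then $\prod_j(1-\tau_j)F=0$. As $s\to\infty$, the left side tends pointwise to $F$. □

**Proof of Lemma 3.1.** Consider a change of measure with centred score $\Sigma$. By the moment–cumulant formula, the derivative of a joint cumulant is the same cumulant with $\Sigma$ as an extra argument.

Apply this to (A.4) on $[-r,r]$ and let $r\to\infty$. The boundary terms vanish by (A.2), and a Fourier transform gives (3.2). Iterating this formula gives smoothness, because all cumulants decay exponentially, uniformly in $\theta$.

In the same way, (A.5) gives
$$\operatorname{cum}\Big(\int\big(hV'(Z)-h''Z\big)ds,\,f_1(Z_{t_1}),\dots,f_m(Z_{t_m})\Big)=\sum_jh(t_j)\operatorname{cum}(\dots,f_j'(Z_{t_j}),\dots).$$
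By truncation and (A.2), this extends to $h(s)=e^{-i\omega s}$. A Fourier transform gives (3.3). □

**Proof of Proposition 3.1.** Put $\mu=\lambda+\xi$ and
$$M_k=\int_k^{k+1}e^{-i\mu s}\,df(Z_s),\qquad M_l'=\int_l^{l+1}e^{i\lambda s}\,dh(Z_s).$$
For $m\ge1$ and $t_m=0$, integration by parts gives
$$\lambda\mu\,S(f[\mu],h[-\lambda],w)=\sum_{k,l\in\mathbb Z}\int\operatorname{cum}\big(M_k,M_l',f_1(Z_{t_1}),\dots,f_m(Z_{t_m})\big)e^{-i\sum\omega_jt_j}\,dt_1\cdots dt_{m-1}.$$
For $m=0$, the left side equals $\sum_k\operatorname{cum}(M_k,M_0')$.

The variables $M_k,M_l'$ are bounded in every $L^p$, uniformly in $\lambda$. By (A.2), we may pass to the limit term by term. By the moment–cumulant formula, (3.4) will follow from the weak limits in $L^2$
$$M_k\rightharpoonup0,\qquad M_l'\rightharpoonup0,\qquad M_kM_l'\rightharpoonup\mathbf 1_{k=l}\int_k^{k+1}e^{-i\xi s}(f'h')(Z_s)\,ds. \tag{8.1}$$

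The drift parts of $M_k,M'_l$ tend to zero in every $L^p$, by the Riemann–Lebesgue lemma and dominated convergence. Let $\mathsf M,\mathsf M'$ be the martingale parts, seen as processes. Their bracket is the last expression in (8.1). It remains to show that $\mathsf M_\infty$, $\int\mathsf M'd\mathsf M$ and the two symmetric terms tend weakly to zero.

These are Itô integrals over a fixed interval, bounded in $L^2$. So it suffices to test them against $H=\int\eta\,dW$ with $\eta$ bounded and predictable. The bracket $\langle H,\mathsf M\rangle_\infty=\int_k^{k+1}e^{-i\mu s}\eta_sf'(Z_s)ds$ tends to zero in $L^2$. Therefore
$$\mathbb E[H\mathsf M_\infty]=\mathbb E\langle H,\mathsf M\rangle_\infty\to0,\qquad \mathbb E\Big[H\int\mathsf M'd\mathsf M\Big]=\mathbb E\big[\mathsf M'_\infty\langle H,\mathsf M\rangle_\infty\big]\to0.$$
This proves (3.4).

For $m\ge1$ we have $S(1[\xi],w)=0$, so (3.3) gives
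$$\mu^2S(z[\mu],z[-\lambda],w)=-S(V'[\mu],z[-\lambda],w)+\sum_jS(z[-\lambda],\dots,f_j'[\omega_j+\mu],\dots).$$
Multiplying by $\lambda^2$ and applying (3.4) to each term gives (3.5). □

**Proof of Proposition 3.2.**

1. Fourier uniqueness gives $\operatorname{cum}(f(Z_0),X_0,\dots,X_0)=0$ for every $m\ge1$. Hence $f(Z_0)$ is uncorrelated with all polynomials in $X_0$. These are dense in $L^2(\nu)$, so $f$ is constant.

2. If $\ell=2$, then $A$ is nonconstant by definition. Suppose that $\ell=4$ and $V''$ is constant. Then (3.3) gives $(\omega_1^2+V'')S_n=0$, hence $S_n\equiv0$, for all $n\ge3$. So $\nu$ is Gaussian and $b=a\nu'/(2\nu)$ is affine, which is excluded. The second assertion follows from part 1 and analyticity.

3. Suppose that every $S_n$, $n\ge3$, vanishes on $\{\omega_1=\omega_*\}$. By (3.6), $S(\chi[\omega_*],A,\chi,\dots,\chi)\equiv0$ as well, for any number $m\ge0$ of further letters $\chi$. Define $\psi\in L^2(\nu)$ by
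$$\psi(X_0)=\int e^{-i\omega_*s}\,\mathbb E[X_s-\mathbb EX_0\mid X_0]\,ds.$$
Put $\bar A=A\circ\chi^{-1}$ and $s_2=S_2(\omega_*,-\omega_*)$, which is positive by (A.3).

The cumulant of $\psi(X_0)$ with $m$ copies of $X_0$ is $s_2\mathbf 1_{m=1}$. Its cumulant with $\bar A(X_0)$ and $m\ge0$ copies of $X_0$ is zero. For small $u$, this means
$$\int e^{ux}\psi\,\nu\,dx=us_2\int e^{ux}\nu\,dx,\qquad\int e^{ux}\psi\bar A\,\nu\,dx=us_2\int e^{ux}\bar A\,\nu\,dx.$$
Hence $\psi\nu=-s_2\nu'$ and $\psi\bar A\nu=-s_2(\bar A\nu)'$. Together they give $\bar A'=0$, which contradicts part 2. □

**Proof of Theorem 4.1.** Let $g$ be the transfer function of $K$ divided by that of $\tilde K$. It is meromorphic near $\mathbb R$, with $g(0)>0$ and $g(-\omega)=\overline{g(\omega)}$. The assumption reads
$$\tilde S_n=S_n\prod_jg(\omega_j),\qquad n\ge3. \tag{8.2}$$
Some $S_n$ is not identically zero, so $\tilde X$ is not an Ornstein–Uhlenbeck process either.

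*Step 1: normalization.* Take $\lambda+\xi$ and $-\lambda$ as the first two frequencies in (8.2). Apply (3.6) and Proposition 3.2(2), first to $X$ and then to $\tilde X$. For $\xi$ outside a discrete set, it follows that $\lambda^{\tilde\ell-\ell}g(\lambda+\xi)g(-\lambda)$ has a finite nonzero limit.

Taking ratios, $\lim_\lambda g(\lambda+\eta)/g(\lambda)$ exists and is nonzero for every $\eta$. This limit is measurable and multiplicative in $\eta$, so it equals $e^{c\eta}$ for some $c\in\mathbb C$. Then $\lambda^{\tilde\ell-\ell}|g(\lambda)|^2$ has a positive limit, which forces $c$ to be imaginary. After translating $K$ and rescaling $X$, we may thus assume
$$\lambda^{\tilde\ell-\ell}g(\lambda+\xi)g(-\lambda)\to1\qquad\text{for every }\xi. \tag{8.3}$$

*Step 2: the unfiltered letters.* Give the letters $\chi,A,B$ the weights $1,2,3$. Call a word $w$ in these letters *matched* if
$$\tilde S(\tilde w)=S(w)\prod_{j:\,f_j=\chi}g(\omega_j),$$
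where $\tilde w$ is the corresponding word in $\tilde\chi,\tilde A,\tilde B$.

Suppose that $(\chi,\chi,w)$ is matched, with $w$ nonempty. By (3.6) and (8.3), the two sides of the relation for $(A,w)$ differ by contact terms. Fix the frequencies of the letters $\chi$ of $w$, and apply Lemma 8.1 to its other frequencies. This shows that $(A,w)$ is matched. By induction, all words in $\chi,A$ of weight at least three are matched.

Next apply (3.4) to $(A[\lambda+\xi],\chi[-\lambda],w)$, where $w$ is a possibly empty word in $\chi$. Since $B\ne0$, Proposition 3.2(1) provides such a $w$ with $S(B,w)\not\equiv0$. Hence $g(-\lambda)$ has a finite limit $g_\infty$, and
$$\tilde S(\tilde B,\tilde w)=g_\infty\,S(B,w)\prod_jg(\omega_j).$$
Changing the signs of all frequencies and conjugating shows that $g_\infty$ is real. Exchanging the two diffusions shows that $g_\infty\ne0$. By (8.3), $\ell=\tilde\ell$ and $g_\infty=\pm1$.

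Replacing $(X,g)$ by $(-X,-g)$ if necessary, assume $g_\infty=1$. By (3.4), a pair $(A,\chi)$ in a matched word may now be replaced by $B$. So all words in $\chi,A,B$ of weight at least three are matched.

In particular, the process
$$\mathcal A_t=\big(A(Z_t)-\mathbb EA(Z_0),\ B(Z_t)\big)$$
has the same cumulants in both models. It has exponential moments, so it has the same law.

For a square integrable functional $F$ of $(\mathcal A_t)_{0\le t\le1}$, put $J_\omega(F)=\int e^{-i\omega s}\operatorname{Cov}(X_s,F)\,ds$, with the covariance extended bilinearly. Away from the poles of $g$,
$$\tilde J_\omega(F)=g(\omega)J_\omega(F). \tag{8.4}$$
For polynomial $F$, this follows from the matched words with one letter $\chi$. It extends by density, since $J_\omega$ is continuous on $L^2$ by (A.1).

*Step 3: calibration.* The event $E=\{B(Z_t)\ne0\text{ for all }t\in[0,1]\}$ has positive probability. On $E$, the path of $\mathcal A$ determines the increments of $X$, as follows.

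The quadratic variation of $A(Z)$ gives $|A'(Z_t)|$, and $A'(Z_t)$ has the sign of $B(Z_t)$. Then
$$X_t-X_0=\int_0^t\frac{B(Z_s)}{A'(Z_s)^2}\circ dA(Z_s).$$
This Stratonovich integral is a limit in probability of trapezoidal sums. It is therefore the same measurable functional of $\mathcal A$ in both models.

Let $\tau$ be the last time in $[0,1]$ at which $X_t=X_0$. Let $\mathcal R$ reverse the path on $[0,\tau]$ and leave the rest unchanged. This map preserves $E$, and it preserves the law of $X$ by Lemma A.3. For $\omega\ne0$ put
$$\Psi=\int_0^\tau e^{-i\omega s}(X_s-X_{\tau-s})\,ds,\qquad F=\mathbf 1_E\,\overline\Psi.$$
Then $F$ is a functional of $\mathcal A$, and $F\circ\mathcal R=-F$. Consequently $\mathbb EF=0$ and
$$J_\omega(F)=\tfrac12\int e^{-i\omega s}\,\mathbb E\big[(X_s-X_s\circ\mathcal R)F\big]ds=\tfrac12\,\mathbb E|F|^2.$$
The last quantity is the same in both models.

It is also positive. Indeed, the kernel $e^{-i\omega s}-e^{-i\omega(\tau-s)}$ is not identically zero. So there is a continuous path in $E$ with $\Psi\ne0$ which crosses its initial level transversally at a time $\tau\in(0,1)$. The pair $(\tau,\Psi)$ is continuous at this path, and every uniform neighbourhood of the path has positive probability.

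Now (8.4) gives $g\equiv1$.

*Step 4: the covariance.* Let $\Delta=X_1-X_0$. For polynomial $F$, the quantity $\operatorname{Cov}(\Delta^2,F)$ involves only matched cumulants. It is thus the same in both models, and by density this holds for $F=\mathbf 1_E$.

By Step 3, $\mathbb E[\Delta^2\mathbf 1_E]$ and $\mathbb P(E)>0$ are also the same in both models. Hence so is $\mathbb E\Delta^2$. The interval $[0,1]$ may be replaced here by any $[0,s]$, so the two covariance functions agree.

The centred processes now have the same cumulants of all orders, and hence the same law. Undoing the normalizations gives the theorem, with $\alpha$ equal to the original value $g(0)>0$. □

**Proof of Theorem 4.2.** Write $p=\dot\chi$. We regard $\dot S$ as defined by the right side of (3.2), with $p$ in place of $\dot\chi$ and with $\dot V$ fixed.

Relation (4.1) is preserved if we add to $(p,\varphi)$ a multiple of one of the pairs
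$$(1,0),\qquad(\chi,1),\qquad(\sigma V',-\omega^2)\ \text{ if $\sigma$ is constant}. \tag{8.5}$$
For the last pair, this is (3.3). After such operations, $p=\dot\chi-u\circ\chi$ for some $u\in\mathcal H$.

*Step 1: reduction to $\varphi(\infty)=0$.* We use the identity
$$2\varphi(\lambda)=[\varphi(\lambda)+\varphi(\lambda+\xi)]-[\varphi(\lambda+\xi)+\varphi(\lambda+2\xi)]+[\varphi(\lambda)+\varphi(\lambda+2\xi)]. \tag{8.6}$$
Apply (4.1) to $(\chi[\lambda+\xi],\chi[-\lambda],w)$, where $w$ is a nonempty word in $\chi$. By (3.6), the right side is
$$\lambda^{-\ell}\Big(\varphi(\lambda+\xi)+\varphi(\lambda)+\sum_j\varphi(\omega_j)\Big)\big(S(A[\xi],w)+o(1)\big).$$

Let $\ell=2$. By (3.4), $\lambda^2$ times the left side converges. Proposition 3.2(2) and (8.6) then show that $\varphi$ has a finite limit at infinity.

Let $\ell=4$. By (3.4), $\lambda^2$ times the left side tends to $2\sigma S(p'[\xi],w)$. As before, $\varphi(\lambda)/\lambda^2$ has a limit $c$. Then $\sigma S(p',w)=cS(A,w)$ for all $w$, and Proposition 3.2(1) shows that $p+c\sigma V'$ is affine. By (8.5), we may assume that $p$ itself is affine. Now $\lambda^4$ times the left side converges by (3.5), and again $\varphi$ has a finite limit.

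In both cases we subtract a multiple of $(\chi,1)$. From now on $\varphi$ vanishes at infinity, and $p$ is affine if $\ell=4$.

*Step 2: words containing $A$.* Set $\dot A=2\chi'p'$ if $\ell=2$, and $\dot A=-2\sigma p'V''-\sigma^2\dot V''$ if $\ell=4$. Proposition 3.1, applied to each term of (3.2), gives
$$\lambda^\ell\dot S(\chi[\lambda+\xi],\chi[-\lambda],w)\to\dot S(A[\xi],w)+\text{contact terms}$$
for every nonempty word $w$ in $\chi,A$. The contact term of the letter $\dot V[0]$ is included in $\dot A$. The remaining ones belong to the letters $A$ of $w$.

By Lemma 8.1 and induction, every word in $\chi,A$ other than $(\chi)$, $(A)$ and $(\chi,\chi)$ satisfies
$$\dot S(w)=S(w)\sum_{j:\,f_j=\chi}\varphi(\omega_j). \tag{8.7}$$
Adding constants to $p$ and $\dot A$, we also arrange that $\dot S(\chi)=\dot S(A)=0$.

*Step 3: the time domain.* Let $U$ be the stationary process obtained from $X-\mathbb EX_0$ by the bounded Fourier multiplier $\varphi$. Replacing one $X$ by $U$ in a cumulant of order at least two multiplies its Fourier transform by $\varphi(\omega_j)$. To see this, approximate $\varphi$ uniformly by Fourier transforms of test functions. Define the continuous function
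$$q(t)=\operatorname{Cov}(p(Z_t)-U_t,X_0)+\operatorname{Cov}(X_t,p(Z_0)-U_0)-\int\operatorname{cum}(X_t,X_0,\dot V(Z_s))\,ds.$$

Fix times $t_1,\dots,t_r$. Let $y=(X_{t_j},A(Z_{t_j}))_{j\le r}$, and denote its coordinates by $(x_j,\mathsf a_j)$. Let $\dot y=(p(Z_{t_j})-U_{t_j},\dot A(Z_{t_j}))_{j\le r}$. Consider
$$\Lambda(F)=\mathbb E[\nabla F(y)\cdot\dot y]-\int\operatorname{Cov}(F(y),\dot V(Z_s))\,ds-\tfrac12\sum_{i,j}q(t_i-t_j)\,\mathbb E[\partial_{x_i}\partial_{x_j}F(y)].$$
By (A.1), the middle term is continuous in $F(y)\in L^2$.

For $F=e^{\zeta\cdot y}$, the Taylor coefficients of $\Lambda(F)/\mathbb EF(y)$ at $\zeta=0$ vanish, by Step 2 and the choice of $q$. Moreover $\Lambda(e^{\zeta\cdot y})$ is analytic for $|\operatorname{Re}\zeta|$ small. So it vanishes for imaginary $\zeta$. By Fourier inversion and truncation, $\Lambda(F)=0$ for every smooth $F$ whose derivatives have polynomial growth.

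We now choose functions $F$ which vanish on the graph $\mathsf a=\bar A(x)$, where $\bar A=A\circ\chi^{-1}$. Let $I$ be an open interval on which $\bar A'\ne0$. Let $\psi\ge0$ be a nonzero test function on $I$, and put $F_j=(\mathsf a_j-\bar A(x_j))\psi(x_j)$.

For $t_1\ne t_2$, the equation $\Lambda(F_1F_2)=0$ reduces to
$$q(t_1-t_2)\,\mathbb E\big[(\bar A'\psi)(X_{t_1})(\bar A'\psi)(X_{t_2})\big]=0.$$
The expectation is positive, so $q\equiv0$.

Next take $t_1=0$ and $F=F_1H(x_1,\dots,x_r)$, with $H$ any test function. This gives
$$\mathbb E\Big[\psi(X_0)H(X_{t_1},\dots,X_{t_r})\big(\dot A(Z_0)-\bar A'(X_0)(p(Z_0)-U_0)\big)\Big]=0.$$
Hence $U_0$ coincides with a function of $X_0$ on the event $\{X_0\in I\}$.

*Step 4: $\varphi=0$.* Let $\mathcal F_s=\sigma(X_t,t\le s)$ and $s>0$. The variable $U_0$ is an $L^2$ limit of linear combinations of the centred $X_t$. By the Markov property, $U_0-\mathbb E[U_0\mid\mathcal F_s]$ is therefore measurable with respect to $(X_t)_{t\ge s}$.

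This difference vanishes on $\{X_0\in I\}$. Given $(X_t)_{t\ge s}$, that event has positive conditional probability almost surely. So the difference vanishes almost surely. Letting $s\downarrow0$ and using the right continuity of the completed filtration, we find that $U_0$ is $\mathcal F_0$-measurable.

By reversibility, $U_0$ is also measurable with respect to $(X_t)_{t\ge0}$. Past and future are independent given $X_0$, so $U_0=f(X_0)$ for a centred $f\in L^2(\nu)$. Now (A.3) gives
$$\int\frac{2\mu\lambda^2}{\mu^2+\lambda^2}\,m_f(d\mu)=\varphi(\lambda)^2\,\lambda^2S_2(\lambda,-\lambda).$$
The right side tends to zero by (3.4) and Step 1, while the left side is nonnegative and nondecreasing in $\lambda>0$. Both sides therefore vanish, so $\varphi=0$ and $U=0$.

*Step 5: the coefficients.* Let $f$ be a polynomial. Since $\Lambda$ vanishes on $f(x_1)x_2$, $f(x_1)$ and $x_2$,
$$\operatorname{Cov}(f'(X_t)p(Z_t),X_0)+\operatorname{Cov}(f(X_t),p(Z_0))=\int\operatorname{cum}(f(X_t),X_0,\dot V(Z_s))\,ds.$$
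Take the Fourier transform in $t$, multiply by $\lambda^2$ and apply (3.4). This gives
$$\mathbb E\big[(f''a)(X_0)p(Z_0)+2f'(X_0)(\chi'p')(Z_0)\big]=\int\operatorname{Cov}((f'a)(X_0),\dot V(Z_s))\,ds.$$
Since $\Lambda(f'a)=0$, the right side equals $\mathbb E[(f'a)'(X_0)p(Z_0)]$. By density of polynomials, $2\chi'p'=a'(\chi)p=2\chi''p$. Thus $p=c\chi'$ for a constant $c$.

By (3.2), the vanishing of $\Lambda$ on functions of $x_1$ now reads $\dot\pi=c\pi'$. As $\beta=\frac12(\log\pi)'$, we get $\dot\beta=c\beta'$. Insert this and $\dot\chi=u\circ\chi+c\chi'$ into (2.2). The terms containing $c$ cancel, and what remains is (2.1). □

**Proof of Theorem 4.3.** Each $c_n(t;\theta,K)$ is continuous in $t$ and in $(\theta,K)$. By (A.2) and (B1), it decays exponentially in $t$, uniformly in $(\theta,K)$. So $D$ is continuous. By Theorem 4.1 and (A3), $D=0$ implies $\theta=\theta'$.

Suppose that the inequality fails at $\theta_0$. Then there are sequences $\theta_l\to\theta_0$, $\theta_l'$, $K_l$ and $K_l'$ such that
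$$t_l=|\theta_l'-\theta_l|>0,\qquad D_l=D(\theta_l,K_l;\theta_l',K_l')=o(t_l).$$
Pass to a convergent subsequence. By Theorem 4.1 and (A3), $\theta_l'\to\theta_0$, and the limits of $K_l$ and $K_l'$ are translates of each other. We may assume that $(\theta_l'-\theta_l)/t_l$ tends to a unit vector $v$. We shall prove (4.1) for $v$. By Theorem 4.2, $\theta_0$ is then singular, which proves the result.

*Step 1: linearization.* Call a sequence $E_l$ of smooth functions on an open set *negligible* if

- $E_l/t_l\to0$ in the sense of distributions, and
- $E_l=O(t_l^{2/3})$ locally uniformly, together with each derivative.

This property is local. It is preserved by differentiation, and by multiplication by a sequence converging in $C^\infty$. On an interval, a negligible sequence has a negligible primitive. Any sequence which is $O(t_l^{4/3})$ in $C^\infty$ is negligible.

Fix $n\ge3$, and let $\Delta_l=c_n(\cdot\,;\theta_l',K_l')-c_n(\cdot\,;\theta_l,K_l)$. Since $\Delta_l$ is bounded, $\int\varrho|\Delta_l|=O(D_l)$. Hence $\widehat\Delta_l=O(D_l)$ against any test function. For $j\ge0$ and $R\ge1$, we also have
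$$\int|t|^j|\Delta_l(t)|\,dt\le CR^{j+2n}D_l+Ce^{-cR}.$$
Taking for $R$ a large multiple of $\log(1/t_l)$ shows that $\widehat\Delta_l$ is negligible.

Choose a symmetric open interval $I$ on which $\operatorname{Re}\widehat K\ge1/(2M)$ for all $K\in\mathcal K$. On $I$, put $f_l=\log\widehat K_l-\log\widehat{K_l'}$. On $\Pi_n\cap I^n$, put $F_l(\omega)=\sum_jf_l(\omega_j)$. The limit of $f_l$ is linear, so $F_l\to0$. Dividing $\widehat\Delta_l$ by $\prod_j\widehat{K_l'}(\omega_j)$ gives
$$(e^{F_l}-1)\,S_n(\cdot\,;\theta_l)=t_l\dot S_n+\text{negligible}. \tag{8.8}$$
Here and below, $S_n$ and $\dot S_n$ without a parameter are taken at $\theta_0$. Where $S_n\ne0$, taking logarithms gives
$$F_l=t_l\,\dot S_n/S_n+\text{negligible}. \tag{8.9}$$

*Step 2: the function $\varphi$ on $I$.* The operator $\mathcal D=(\partial_1-\partial_2)(\partial_1-\partial_3)$ is tangent to $\Pi_n$, and $\mathcal DF_l=f_l''(\omega_1)$.

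By Proposition 3.2(3) and analyticity, every point of $I$ is the first coordinate of a point of some $\Pi_n\cap I^n$ at which $S_n\ne0$. Applying $\mathcal D$ to (8.9), we obtain an analytic function $\psi$ on $I$ such that $f_l''-t_l\psi$ is negligible and
$$\psi(\omega_1)=\mathcal D(\dot S_n/S_n)(\omega)\qquad\text{whenever }S_n(\omega)\ne0. \tag{8.10}$$

Choose $\varphi$ with $\varphi''=\psi$. For some constants $\alpha_l,\alpha_l'$, we have
$$f_l=t_l\varphi+\alpha_l+\alpha_l'\omega+\text{negligible}.$$
The linear term does not contribute to $F_l$. Relation (8.9), for one $n$ with $S_n\not\equiv0$, shows that $\alpha_l/t_l$ converges. We add its limit to $\varphi$.

Then $F_l-t_l\sum_j\varphi(\omega_j)$ is negligible on $\Pi_n\cap I^n$ for every $n$, including those with $S_n\equiv0$. Dividing (8.8) by $t_l$ and letting $l\to\infty$ gives (4.1) on $\Pi_n\cap I^n$.

*Step 3: extension to $\mathbb R$.* Suppose that $S_n$ and $S_m$ are not identically zero, and consider the identity
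$$\mathcal D(\dot S_n/S_n)(\omega)=\mathcal D(\dot S_m/S_m)(\omega').$$
It holds on an open subset of the linear space $\{(\omega,\omega')\in\Pi_n\times\Pi_m:\omega_1=\omega_1'\}$. After clearing denominators, it extends by analyticity to all points of that space where $S_n(\omega)S_m(\omega')\ne0$.

By Proposition 3.2(3), formula (8.10) thus defines an analytic function on the whole of $\mathbb R$. So $\varphi$ extends analytically to $\mathbb R$, and (4.1) extends to $\Pi_n$. Since $S_n$ and $\dot S_n$ are real and even, we may replace $\varphi$ by its real even part. □

**Proof of Theorem 5.1.** Let $(\theta,K)$ be the true value. We show that, uniformly in $\theta$ and in the channel,
$$\mathbb E\,D(\theta,K;\hat\theta_N,K_N)\le C\,(T^{-1/2}+\delta). \tag{8.11}$$
Part 1 then follows from the first assertion of Theorem 4.3 and compactness. Part 2 follows from the second assertion.

*Stochastic error.* For $k\in\mathcal L_n$, the cumulant formed from the moments $m_J=\mathbb E\hat m_J(k)$ is exactly $c_n(\delta k;\theta,K)$.

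Each $\varepsilon_i$ occurs at most twice in any term of $\hat m_J^2$. To compute $\operatorname{Var}\hat m_J$, we may therefore take the errors to be Gaussian. The covariance of $\prod_{j\in J}Y_{i+k_j}$ and $\prod_{j\in J}Y_{i'+k_j}$ is a sum of at most $C_n$ products of cumulants. In each product, some cumulant contains a variable from both groups.

We have $\|X_0\|_p\le Cp$. By (A.2) and (B1)–(B2), a cumulant of order at most $2n$ containing $Y_h$ and $Y_{h+r}$ is thus bounded by
$$C_n\Big(\iint e^{-c|r\delta-s+s'|/n}\,|K|(ds)\,|K|(ds')+\frac1{1+r^2\delta^2}\Big).$$
The sum of this bound over $r\in\mathbb Z$ is at most $C_n/\delta$. The product of the other cumulants is at most $C_n$. Hence $\operatorname{Var}\hat m_J\le C_n/T$.

Since $1\wedge|\hat c_n-c_n|\le C_n\sum_J|\hat m_J-m_J|$ and $\sum_ne^{-n^2}C_n<\infty$, we conclude that
$$\mathbb E\,\mathcal E_N(\theta,K)\le CT^{-1/2}.$$

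*Discretization error.* Define $D_N$ like $D$, with each integral replaced by the sum over $\mathcal L_n$ used in (5.1). By the triangle inequality and the definition of the estimator,
$$D_N(\theta,K;\hat\theta_N,K_N)\le2\,\mathcal E_N(\theta,K).$$

As a function of one coordinate $t_j$, the cumulant $c_n$ has the form $\mathbb E[(K*X)_{t_j}H]$ with $\|H\|_2\le C_n$. For a deterministic function $|\eta|\le1$ supported in a unit interval, $\|\int\eta\,dX\|_2\le C$. So $c_n$ has total variation at most $C_n$ in $t_j$ on each unit interval, uniformly in the other coordinates. Rounding the coordinates one at a time gives
$$\int\varrho(t)\,\big|c_n(t)-c_n(\delta\lfloor t/\delta\rfloor)\big|\,dt\le C_n\delta.$$

Rounding the argument of $\varrho$ costs at most $C_n\delta$. The cells with equal lags have weight at most $C_n\delta$, and those with some $|k_j|>N/4$ have weight at most $C_n/T$. Therefore $|D-D_N|\le C(\delta+T^{-1})$ uniformly, and (8.11) follows. □

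**Proof of Theorem 5.2.** Let $v$ be a unit vector and $\theta_t=\theta_0+tv$. We treat two cases together.

- For the bound $T^{-1/2}$, let $v$ be arbitrary. Put $u=0$, $\alpha=\gamma=\eta=0$ and $\epsilon_t=1$.
- For the bound $T^{-1/4}$, let $v$ be hidden, with $u=\gamma+\alpha x+\eta Lb$. Put $\epsilon_t=|t|$.

All terms containing $\eta$ are absent unless $\sigma(\cdot,\theta_0)$ is a constant, which we then denote by $\sigma$.

*Step 1: a path of models.* Move the origin of the Lamperti transform at $\theta_t$ so that $\chi_t(0)=tu(0)$. In the second case, (2.1) and (2.2) show that $p=\dot\chi_0-u\circ\chi_0$ solves $2\chi_0'p'=a'(\chi_0)p$, with $p(0)=0$. Hence $\dot\chi_0=u\circ\chi_0$. The second equations of (2.1) and (2.2) then give $\dot\beta_0=0$, so that $\dot V_0=0$ and $\dot\pi_0=0$.

In both cases, Lemma A.2 shows that the score $\Sigma_t$ of $Z$ on $[-1,T]$ satisfies
$$\|\Sigma_t\|_2\le C\epsilon_t\sqrt T. \tag{8.12}$$

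Let $k$ be a smooth probability density with compact support in $(0,1)$. At $\theta_t$, use the filter with density
$$k_t=k-t(\alpha k+\eta k''),$$
and a Gaussian noise $G^t$ with mean $-t\gamma$ and covariance
$$r_t(s)=e^{-|s|}-2t\eta\sigma^2\int k(s+s')k(s')\,ds'.$$
Since $|\widehat k(\omega)|^2\le C/(1+\omega^2)$, the function $r_t(s)-\frac12e^{-|s|}$ is positive definite for small $|t|$. For such $t$, (B1)–(B2) hold.

Keep the law of the errors fixed. They can only reduce total variation distances, so it suffices to study the law $P_t$ of
$$y=\big((k_t*\chi_t(Z))_{i\delta}+G^t_{i\delta}\big)_{i\le N}.$$

*Step 2: cancellation.* Let $F$ be smooth on $\mathbb R^N$ with bounded derivatives and $|F|\le1$. Differentiating the law of $Z$, the conditional mean of $y$ and its conditional covariance gives
$$\frac d{dt}\mathbb EF(y)=\mathbb E[F\Sigma_t]+\sum_i\mathbb E[\partial_iF\,\zeta_t(i\delta)]+\tfrac12\sum_{i,j}\dot r_t((i-j)\delta)\,\mathbb E[\partial_{ij}F],$$
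where $\zeta_t=\dot k_t*\chi_t(Z)+k_t*\dot\chi_t(Z)-\gamma$. Write
$$\zeta_t=\eta\sigma\big(k*V_t'(Z)-k''*Z\big)+\tilde\zeta_t.$$
In the second case $\dot\chi_0=\gamma+\alpha\chi_0+\eta\sigma V_0'$, so $\tilde\zeta_0=0$ for every path. Hence, in both cases,
$$\mathbb E\big[\tilde\zeta_t(s)^2+\partial_s\tilde\zeta_t(s)^2\big]\le C\epsilon_t^2.$$

Apply (A.5) to the functional $\partial_iF(y)$ with $h(s)=k(i\delta-s)$. This turns the first part of $\zeta_t$ into second derivatives of $F$, which combine with the term in $\dot r_t$. We obtain
$$\frac d{dt}\mathbb EF(y)=\mathbb E[F\Sigma_t]+\sum_i\mathbb E[\partial_iF\,\tilde\zeta_t(i\delta)]+\sum_{i,j}\mathbb E[\partial_{ij}F\,Q_t(i\delta,j\delta)], \tag{8.13}$$
where
$$Q_t(s_1,s_2)=\eta\sigma\int k(s_1-s)\big(k_t(s_2-s)\chi_t'(Z_s)-\sigma k(s_2-s)\big)\,ds.$$
This kernel vanishes for $|s_1-s_2|>1$. Together with its derivatives in $(s_1,s_2)$, it is $O(|t|)$ in $L^2(\mathbb P)$, uniformly in $(s_1,s_2)$.

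*Step 3: the remainder.* Given $Z$, the vector $y$ is Gaussian with covariance $\Gamma\ge\frac12\Gamma_0$, where $\Gamma_0=(e^{-|i-j|\delta})_{i,j}$. Let $\tilde\zeta$ and $Q$ denote the sampled vector and matrix in (8.13). By Gaussian integration by parts, the last two terms of (8.13) are bounded in absolute value by
$$C\,\mathbb E\big|\Gamma_0^{-1/2}\tilde\zeta\big|\qquad\text{and}\qquad C\,\mathbb E\big\|\Gamma_0^{-1/2}Q\,\Gamma_0^{-1/2}\big\|_{\rm HS}.$$

The reproducing kernel space of $e^{-|s-s'|}$ on $[0,T]$ is $H^1[0,T]$, with squared norm $\frac12(f(0)^2+f(T)^2)+\frac12\int_0^T(f^2+f'^2)$. Therefore the map $f\mapsto\Gamma_0^{-1/2}(f(i\delta))_i$ is bounded on $H^1[0,T]$, uniformly in $N$ and $\delta$. Its tensor square is bounded on $H^1\otimes H^1$.

By Step 2, both quantities above are at most $C\epsilon_t\sqrt T$. With (8.12), integration of (8.13) yields
$$\|P_t-P_0\|_{\rm TV}\le C\,|t|\,\epsilon_t\sqrt T.$$

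Take $t=cT^{-1/2}$ in the first case and $t=cT^{-1/4}$ in the second. For small $c$, we have $\theta_t\in\mathcal V$ and $\|P_t-P_0\|_{\rm TV}\le\frac12$. For any estimator, the sum of the risks at these two models is at least $t(1-\|P_t-P_0\|_{\rm TV})$. Hence $R_N(\mathcal V)\ge t/4$. □

## Appendix

The facts below are standard, and hold under (A1)–(A2) with constants uniform in $\theta$. We also use that the law of a random vector with an exponential moment is determined by its moments, and that polynomials are dense in its $L^2$ space.

**Lemma A.1.** *The process $X$ is reversible, and $\nu(x)\le Ce^{-c|x|}$. If $F$ depends on the path before time $t$ and $H$ on the path after time $t+s$, then*
$$|\operatorname{Cov}(F,H)|\le e^{-cs}\|F\|_2\|H\|_2. \tag{A.1}$$
*If $F_1,\dots,F_n$ split into two nonempty groups separated in this way, then*
$$|\operatorname{cum}(F_1,\dots,F_n)|\le n^ne^{-cs}\prod_j\|F_j\|_{2n}. \tag{A.2}$$
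*For a centred $f\in L^2(\nu)$, there is a measure $m_f$ on $[c,\infty)$, of mass $\int f^2\nu$, such that*
$$\int e^{-i\lambda t}\operatorname{Cov}(f(X_t),f(X_0))\,dt=\int\frac{2\mu}{\mu^2+\lambda^2}\,m_f(d\mu). \tag{A.3}$$

**Proof.** The reversible density $\nu$ is proportional to $a^{-1}\exp\int_0^x2b/a$. By (A2), $\nu(y)\le C\nu(x)e^{-c(y-x)}$ for $0\le x\le y$. Hence
$$C_*=\sup_{x>0}\int_x^\infty\nu\,\int_0^x\nu^{-1}<\infty.$$
Muckenhoupt (1972) shows that this implies $\int_0^\infty(f-f(0))^2\nu\le4C_*\int_0^\infty f'^2\nu$. The negative half-line is treated in the same way. So $-L$ has a spectral gap. The Markov property and the spectral theorem then give (A.1) and (A.3).

For (A.2), replace one group by an independent copy, which makes the cumulant zero. Then compare the two moment–cumulant expansions by means of (A.1) and Hölder's inequality. □

In the next lemma, $F$ is a smooth function, with derivatives of polynomial growth, of finitely many variables $Z_{t_j}$ and $\int k(s)f(Z_s)ds$. Here $f\in\mathcal P$ and $k$ is a test function. We write $D_hF$ for the derivative of $F$ along a shift $h$ of the path.

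**Lemma A.2.** *If $F$ depends only on the path on $[s,t]$, then*
$$v\cdot\partial_\theta\,\mathbb E_\theta F=\mathbb E[F\Sigma],\qquad\Sigma=\frac{\dot\pi}{2\pi}(Z_s)+\frac{\dot\pi}{2\pi}(Z_t)-\int_s^t\dot V(Z_r)\,dr. \tag{A.4}$$
*The score $\Sigma$ is centred, and $\|\Sigma\|_2\le C\sqrt{1+t-s}\,(\|\dot\pi/\pi\|_{L^2(\pi)}+\|\dot V\|_{L^2(\pi)})$. For every test function $h$,*
$$\mathbb E\Big[F\int\big(h(r)V'(Z_r)-h''(r)Z_r\big)\,dr\Big]=\mathbb E[D_hF]. \tag{A.5}$$

**Proof.** Take as reference the Wiener measure on $[s,t]$ with Lebesgue initial distribution. By the formulas of Girsanov and Itô, the law of $Z$ has density
$$\sqrt{\pi(Z_s)\pi(Z_t)}\,\exp\Big(-\int_s^tV(Z_r)\,dr\Big). \tag{A.6}$$
Its logarithmic derivative in $\theta$ is $\Sigma$. By the Cameron–Martin formula, the logarithmic derivative at $\epsilon=0$ of the density of $Z+\epsilon h$ is the integral in (A.5).

In both families the densities are pointwise $C^1$, and the scores have locally bounded moments of all orders. Fubini's theorem gives the identities in integrated form. The integrands are continuous, by Scheffé's lemma and uniform integrability, so we may differentiate. The bound on $\Sigma$ follows from (A.1). □

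**Lemma A.3.** *Let $\tau=\sup\{t\in[0,1]:Z_t=Z_0\}$. Reversing the path on $[0,\tau]$ preserves the law of $Z$.*

**Proof.** For Brownian motion, given $\tau$, the increments on $[0,\tau]$ form a Brownian bridge independent of the rest of the path (Revuz and Yor (1999), Chapter XII, §3). The bridge is reversible, so the reference measure is preserved. On any interval containing $[0,1]$, the density (A.6) is unchanged by the reversal. □
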